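# CarryAgg: The Bit Cost of Secure Aggregation for Federated Learning and Its Phase Transition at Honest Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits secure aggregation requires when the local models are quantized to $\ell$ levels and the server must learn their sum over the integers. Schemes such as SwiftAgg and SwiftAgg+ compute modulo a number large enough to hold the sum of all $n$ participating users. This lengthens every symbol by about $\log n$ bits, and the known lower bounds contain no such term. We prove that, against $T\le n-2$ semi-honest users colluding with the server, the optimal user-to-user load is
$$\Theta\Big(\frac{n^2}{n-T}\,\log\frac{n\ell}{\max\{n-2T,1\}}\Big)$$
bits per coordinate, over all interactive and nonlinear schemes. For $T\ge(n-1)/2$ we also find the leading constant: the large modulus is asymptotically optimal. For smaller $T$, we propose CarryAgg, which adds the models within groups modulo a small number and then resolves the carries in secret. It reduces the overhead from $\log n$ to about $\log\frac{n}{n-2T}$. If a negligible error and leakage are allowed and $n-2T$ is at least polylogarithmic, the optimal overhead is $\frac12\log\frac{n}{n-2T}$, up to doubly logarithmic terms.

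## I. Introduction

In federated learning, a server trains a model by repeatedly summing updates that users compute on their own data [1]. An individual update can expose that data. Secure aggregation [2] therefore gives the server only the sum, even when some users drop out and up to $T$ users collude with the server. Since models are long, the main cost is communication per model coordinate.

Many works have reduced this cost, for example with sparse communication graphs [3], [4]. Jahani-Nezhad, Maddah-Ali, Li and Caire obtained worst-case information-theoretic security with low loads in SwiftAgg [5], and lowered the loads by ramp sharing in SwiftAgg+ [6]. When the models are arbitrary vectors over a finite field, the limits are now known. Following results for key-based schemes [7], [8], Sun [9] proved that $n$ users must exchange exactly $n(n-1)/(n-T)$ field symbols per coordinate, however they interact.

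Actual models, however, are quantized to $\ell$ levels, sometimes only two, and their sum is wanted over the integers. The schemes above then need a field with more than $n(\ell-1)$ elements. With a million users, a one-bit update becomes a twenty-bit symbol. For this reason, the per-user load of SwiftAgg+ in bits is shown to be optimal only within a factor of $\log_\ell(\ell n)$ [6, Theorem 3]. The arguments of [8], [9] do not close this gap, because they charge a scheme only for the entropy of the models.

In this paper, we close the gap. The answer depends on the margin $n-2T$ of the honest majority.

1. If $T\ge(n-1)/2$, every scheme pays for the large modulus, with leading constant one.
2. If $T<(n-1)/2$, the proposed CarryAgg replaces $\log n$ by about $\log\frac{n}{n-2T}$. For $T\le0.49n$, a user sends $O(\log\ell)$ bits per coordinate on average.
3. Up to lower-order terms, half of this reduced overhead is necessary. That half is also sufficient if a negligible error and leakage are allowed and the margin is at least polylogarithmic.

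Table I compares the loads.

**Table I.** User-to-user bits per user and coordinate for one-bit models (leading terms).

| Approach | $T=n/4$ | $T=(n-\sqrt n)/2$ | $T=3n/4$ |
|---|---|---|---|
| SwiftAgg [5] | $\Theta(n\log n)$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| SwiftAgg+ [6], Sun [9] | $\frac43\log n$ | $2\log n$ | $4\log n$ |
| Earlier converse arguments | $\Omega(1)$ | $\Omega(1)$ | $\Omega(1)$ |
| Achieved here | $O(1)$ | $\log n$ | $4\log n$ |
| Converse here | $\Omega(1)$ | $\frac12\log n$ | $4\log n$ |

The threshold $n/2$ is classical for deciding which functions can be computed privately [10], [11]. The sum is computable on both sides of it, and our transition concerns its cost. The closest converse is that of Damgård, Larsen and Nielsen [12], who place a small set of parties between two coalitions to bound the communication of specially constructed functions. We use the same placement. Three-party entropy bounds appear in [13], and bounds for non-interactive secure frequency estimation appear in [14]. Our main tool is a dependence-balance inequality, in the spirit of [15], which adds up many three-party bounds without counting any link twice.

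On the achievability side, known methods for evaluating many copies of a circuit [16], [17] give $O(\frac{n}{n-2T}\log\ell)$ bits per user. CarryAgg turns the factor $\frac{n}{n-2T}$ into an additive logarithm and attains the optimal coefficient of $\log\ell$.

Section II formulates the problem and Section III states the results. Section IV presents the scheme, and Section V proves the converse.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $(x)^+=\max\{x,0\}$. Logarithms, entropies $H$ and mutual informations $I$ are in base two. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only.

## II. Problem Formulation

There are $N$ users and a server, and every two parties share a private error-free link. User $i$ has a model $\mathbf W_i\in\{0,\dots,\ell-1\}^L$, where $\ell\ge2$. Each party has private randomness, independent of the models and of the randomness of the others.

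A scheme is a finite sequence of transmissions, each with a prescribed sender and receiver. A message is an arbitrary finite-valued function of its sender's model, randomness and previously received messages. It may be the null symbol $\perp$, so adaptive communication patterns are covered. The server may also transmit.

As in [5], a set $\mathcal D$ of at most $D$ users drops out and is silent throughout. A one-bit roll call identifies $\mathcal D$ at a cost independent of $L$. Conversely, for fixed $\mathcal D$, any scheme is a scheme for the remaining users. It thus suffices to solve the problem for the $n=N-|\mathcal D|$ remaining users, labeled by $[n]$. We put
$$h=n-T,\qquad s=n-2T,\qquad Q=n(\ell-1)+1,$$
and assume $h\ge2$.

For $\mathcal C\subseteq[n]$, let $\mathbf W_{\mathcal C}=(\mathbf W_i)_{i\in\mathcal C}$, and let $\mathbf S_{\mathcal C}=\sum_{i\in\mathcal C}\mathbf W_i$ over the integers. The aggregate is $\mathbf S=\mathbf S_{[n]}$. Let $\mathbf M_{\mathcal C}$ be the messages with both ends in $\mathcal C$, and let $\overline{\mathbf M}_{\mathcal C}$ be all other messages. A scheme is *$\delta$-secure* if the following hold for every joint distribution of the models.

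**1. Correctness:** The messages $\mathcal X$ on the links of the server satisfy $H(\mathbf S\mid\mathcal X)\le\delta L$.

**2. Privacy Constraint:** For every set $\mathcal T$ of at most $T$ users, with complement $\mathcal H$,
$$I\big(\mathbf W_{\mathcal H};\overline{\mathbf M}_{\mathcal H},\mathcal Z_{\mathcal T}\mid\mathbf S_{\mathcal H},\mathbf W_{\mathcal T}\big)\le\delta L,\tag{1}$$
where $\mathcal Z_{\mathcal T}$ is the randomness of $\mathcal T$ and of the server.

The requirement of [5], [6] is $\delta=0$.

**Definition 1** (Communication loads). The load $R_{\rm user}$ is the sum of the entropies of all messages between users, divided by $L$ and maximized over the distribution of the models. The load $R_{\rm uplink}$ is defined likewise for the messages to the server.

**Definition 2** (Effective word length). The effective word length of a scheme is the number $B$ with
$$R_{\rm user}=\frac{n(n-1)}{h}\,B.$$
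Let $B^*_\delta$ be its infimum over all $L$ and all $\delta$-secure schemes, and let $B^*=B^*_0$.

For summation in $\mathbb F_q$, the corresponding optimum is $\log q$ by [9]. We ask where $B^*$ lies between the length $\log\ell$ of an input and the length $\log Q$ of the sum.

## III. Main Result

**Theorem 1.** *If $s\le1$, then*
$$\log Q-\log\log Q-5\le B^*\le\log Q.$$
*If $T\ge2n/3$, then moreover $B^*\ge\log Q-3$.*

For $s\ge2$, put $\Lambda=\log(2n\ell/s)$. Note that $\Lambda\ge2$.

**Theorem 2.** *If $s\ge2$ and $0\le\delta\le1$, then*
$$\log\ell+\tfrac12\log\frac ns-\tfrac12\log\Lambda-O(1)\le B^*_\delta\le B^*\le\log\ell+\log\frac ns+\log\Lambda+O(1).$$

**Theorem 3.** *If $s\ge\Lambda^2$ and $0<\delta\le1$, then*
$$B^*_\delta=\log\ell+\tfrac12\log\frac ns\pm O\Big(\log\log\frac{n\ell}{\delta}\Big).$$

**Corollary 1.** *For all $\ell\ge2$ and $0\le T\le n-2$, the optimal user-to-user load with $\delta=0$ is*
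$$\Theta\Big(\frac{n^2}{n-T}\log\frac{n\ell}{\max\{n-2T,1\}}\Big).$$

*Proof.* The upper bounds are proved in Section IV and the lower bounds in Section V. ∎

The lower bounds allow unlimited traffic to and from the server. Our schemes have $R_{\rm uplink}=\log Q$, which is the minimum for $\delta=0$ because $\mathbf S$ may be uniform.

The logarithmic overhead for $s\le1$ does not depend on perfect security. Such a scheme also tolerates $\lfloor n/2\rfloor-1$ colluders, so Theorem 2 gives $R_{\rm user}=\Omega(n\log n)$ for large $n$, even when $\delta=1$.

## IV. The Proposed Scheme

### A. Motivation Example

Let $N=13$, $T=2$ and $\ell=2$, and let one user drop out. Then $n=12$ and $Q=13$, so a modular scheme expands each model bit to about $3.7$ bits. Split the users instead into four groups of three. A group sum lies in $\{0,1,2,3\}$, so two-bit arithmetic suffices within a group.

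The group sums cannot be revealed, since a group may consist of two colluders and one honest user. Adding secret shares of them would give the aggregate only modulo $4$. We therefore reveal each group sum under a mask to which all users contribute. A Boolean circuit, evaluated on secret shares, then removes the masks and adds the four numbers with carries.

At this small size, the circuit costs more than it saves. However, doubling the group size adds only one bit to the first phase and nearly halves the circuit. The two costs balance at groups of about $n\Lambda/s$ users.

### B. Building Blocks

Call a subprotocol among the users *private* if, for all inputs, the randomness and received messages of any set of at most $T$ users can be sampled exactly from the inputs and outputs of that set. Subprotocols use fresh randomness and run on a suitable number of parallel instances. Costs are stated per instance.

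The first lemma uses packed sharing [16] over the rings of [18]. See [19] for a related use of linear maps on shares.

**Lemma 1.** *Let $q\ge2$. Consider a $\mathbb Z_q$-linear map with $\mu$ input symbols and $\mu'$ output symbols, each assigned to a user. It can be computed privately with $\frac{n-1}{h}(\mu+\mu')\log q$ bits.*

*Proof.* Take a prime $p>n+h$ and the ring $\mathcal R=\mathbb Z_q[\zeta]/(1+\zeta+\dots+\zeta^{p-1})$. Put $\alpha_t=1+\zeta+\dots+\zeta^{t-1}$ for $t\in[n+h]$. If $tt'\equiv1\pmod p$, then $\alpha_t\sum_{j<t'}\zeta^{tj}=1$. Also $\alpha_t-\alpha_u=\zeta^u\alpha_{t-u}$ for $t>u$. Hence all differences are units, and Lagrange interpolation at these points is valid.

A ring element holds one symbol from each of $p-1$ instances, and we process $h(p-1)$ instances together. The owner of an input symbol draws a uniform polynomial of degree less than $n$ whose values at $\alpha_{n+1},\dots,\alpha_{n+h}$ are its $h$ ring elements. It sends the value at $\alpha_j$ to user $j$. Each user applies the linear map to its values and sends each result to the owner of that output, who interpolates. Every input or output symbol causes $n-1$ ring elements to be sent, which gives the stated cost.

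Extend the evaluation points of a coalition to $T$ user points. A polynomial of degree less than $n$ corresponds bijectively to its values at these $T$ points and its $h$ packed values. For each honest input polynomial, the $T$ values are therefore uniform and can be sampled without the input. The linear map then gives these $T$ values for every output polynomial. Together with the coalition's outputs, they determine the output polynomials that it receives. ∎

**Upper bound in Theorem 1.** Apply Lemma 1 with $q=Q$ to give $\sum_{i\ge2}\mathbf W_i$ to user 1, who adds $\mathbf W_1$ and sends $\mathbf S$ to the server. Here $\mu+\mu'=n$, so $B^*\le\log Q$ for every $s$. This is the rate of [6], [9], with an arbitrary modulus.

The next lemma combines standard techniques [10], [16], [20] with the following result of Cascudo, Cramer, Xing and Yuan [17]. There is a constant $c$ such that, for infinitely many $\kappa$, there are a field $\mathbb K=\mathbb F_{2^\lambda}$ with $\lambda\le c\kappa$ and $\mathbb F_2$-linear maps $\phi:\mathbb F_2^\kappa\to\mathbb K$ and $\psi:\mathbb K\to\mathbb F_2^\kappa$ for which $\psi(\phi(u)\phi(v))$ is the coordinatewise product of $u$ and $v$. In particular, $\phi$ is injective.

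**Lemma 2.** *Let $s\ge1$. Consider a circuit of two-input AND gates and NOT gates, with $w$ inputs, gates and outputs in total. If its inputs are held by users, its outputs can be delivered privately to user 1 with $O(wn/s)$ bits.*

*Proof.* Choose $\kappa$ with $|\mathbb K|\ge2n$, put $\nu=\lceil s/2\rceil$, and fix distinct $\beta_1,\dots,\beta_{n+\nu}\in\mathbb K$. Let $v=(v_1,\dots,v_\nu)$, with $v_j\in\mathbb F_2^\kappa$, be the values of a wire in $\nu\kappa$ instances. Let $f_v$ be the polynomial of degree less than $\nu$ with $f_v(\beta_{n+j})=\phi(v_j)$. A *fresh sharing* of $v$ gives user $i$ the value at $\beta_i$ of
$$f_v(X)+\rho(X)\prod_{j=1}^{\nu}(X-\beta_{n+j}),\qquad \rho(X)=\sum_{t=0}^{T-1}X^t\sum_{u=1}^n\beta_u^t z_u,$$
where user $u$ draws a new uniform $z_u\in\mathbb K$. At least $T$ users are honest, so by the Vandermonde determinant $\rho$ is uniform given the coalition's $z_u$. The coalition's shares are thus uniform and independent of everything earlier.

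A fresh sharing is $\mathbb F_2$-linear in $v$ and the $z_u$. We evaluate the circuit as follows, always calling Lemma 1 with $q=2$.

- An input wire is freshly shared by one call.
- At a NOT gate, user $i$ adds the public value $f_{\mathbf 1}(\beta_i)$ to its share.
- At an AND gate, each user multiplies its two shares. The products lie on a polynomial of degree at most $2(T+\nu-1)\le n-1$. Interpolation followed by $\psi$ expresses the gate's value as an $\mathbb F_2$-linear function of the $n$ products. One call therefore produces a fresh sharing of it.
- An output is an $\mathbb F_2$-linear function of its shares, and one call delivers it to user 1.

Each call has $\mu+\mu'\le3n\lambda$, and $(n-1)/h\le2$. Its cost per instance is at most $6n\lambda/(\nu\kappa)\le12cn/s$. A coalition obtains from these calls only uniform shares and, if it contains user 1, the outputs. Sampling the calls in order proves privacy. ∎

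We also need masks that a small circuit can compute. We extract them with a linear code, as in [21]. Spielman's construction [22] gives a constant $c_0>0$ and, for every $n$, a binary linear code of dimension $n$, length $O(n)$ and relative distance at least $c_0$, encodable with $O(n)$ two-input XOR gates.

**Lemma 3.** *For an absolute constant $d$, there are matrices $\mathbf G_1,\dots,\mathbf G_n\in\mathbb Z^{n\times d}$ with two properties.*

1. *The map $(\mathbf r_i)_{i\in[n]}\mapsto\sum_i\mathbf G_i\mathbf r_i$ takes $O(n)$ additions.*
2. *If $q$ is a power of two and $|\mathcal H|\ge n/2$, then $\sum_{i\in\mathcal H}\mathbf G_i\mathbf r_i$ is uniform on $\mathbb Z_q^n$ for independent uniform $\mathbf r_i\in\mathbb Z_q^d$.*

*Proof.* Assign to every user $d$ independent uniform positions of the code. The probability that some nonzero codeword vanishes on all positions of some set of at least $n/2$ users is at most $4^n(1-c_0)^{dn/2}$. This is less than one for a large constant $d$. Fix an assignment for which it does not happen.

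The map from a message to its $dn$ assigned positions has $O(n)$ XOR gates, and it stays injective when restricted to the positions of any $\mathcal H$. Reversing the wires gives a circuit of size $O(n)$ for its transpose. Reading the gates of this circuit as integer additions defines $(\mathbf G_1,\dots,\mathbf G_n)$. The columns belonging to $\mathcal H$ have rank $n$ modulo $2$, so they contain an $n\times n$ submatrix of odd determinant. That submatrix is invertible modulo $q$. ∎

### C. General Case

Let $s\ge2$. If $s<\Lambda$, then $\log Q\le\log(n\ell/s)+\log\Lambda$, and the modular scheme already meets the upper bound of Theorem 2. Assume therefore that $s\ge\Lambda$. Put
$$g=\lceil s/\Lambda\rceil,\qquad m=\lceil n/g\rceil,$$
and let $q$ be the least power of two exceeding $m(\ell-1)$. Divide the models into batches of $n$ coordinates, and let $\mathbf w_i$ be a batch of user $i$. CarryAgg performs the following steps on all batches in parallel.

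1. **Grouping:** Partition the users into groups $\mathcal G_1,\dots,\mathcal G_g$ of size at most $m$. Write $\boldsymbol\sigma_\gamma=\sum_{i\in\mathcal G_\gamma}\mathbf w_i$.

2. **Masked Intra-Group Aggregation:** Every user $i$ draws a uniform $\mathbf r_{i,\gamma}\in\mathbb Z_q^d$ for each $\gamma\in[g]$. By Lemma 1, user 1 receives
$$\mathbf y_\gamma=\boldsymbol\sigma_\gamma+\sum_{i=1}^n\mathbf G_i\mathbf r_{i,\gamma}\pmod q,\qquad\gamma\in[g].$$

3. **Inter-Group Aggregation with Carries:** By Lemma 2, the users evaluate a circuit whose inputs are the bits of all $\mathbf y_\gamma$ and $\mathbf r_{i,\gamma}$. It subtracts the masks modulo $q$ and adds the $g$ resulting vectors over the integers, along a binary tree.

4. **Communication with the Server:** User 1 forwards the output to the server.

### D. Proof of Correctness

Every entry of $\boldsymbol\sigma_\gamma$ lies between $0$ and $m(\ell-1)<q$. Removing the mask modulo $q$ therefore recovers it as an integer, and the circuit outputs $\sum_\gamma\boldsymbol\sigma_\gamma=\sum_i\mathbf w_i$.

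### E. The Communication Loads

For one batch, Step 2 has $n^2+gdn$ input symbols and $gn$ output symbols. It contributes $(1+(d+1)g/n)\log q$ to $B$.

By Lemma 3, removing the masks takes $O(gn\log q)$ gates. For each coordinate, level $t$ of the binary tree has $O(g/2^t)$ adders of $O(\log q+t)$ gates. The whole circuit thus has size $O(gn\log q)$, and Step 3 contributes $O(g\log q/s)$ to $B$. Hence
$$B\le\log q+O\Big(\frac gs\log q\Big).\tag{2}$$
We have $g\le2s/\Lambda$ and $m\le2n\Lambda/s$. It follows that $\log q\le\log(n\ell/s)+\log\Lambda+2=O(\Lambda)$, so the last term of (2) is $O(1)$. This is the upper bound of Theorem 2.

### F. Proof of Privacy

At least $n/2$ users are honest. By Lemma 3, the vectors $\mathbf y_\gamma$ are independent and uniform given all models and the coalition's $\mathbf r_{i,\gamma}$. The coalition's inputs and outputs in Steps 2 and 3 can therefore be sampled from $(\mathbf W_{\mathcal T},\mathbf S)$. By Lemmas 1 and 2, so can its whole view. The server receives only $\mathbf S$. Thus (1) holds with $\delta=0$.

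### G. Allowing a Small Error

We now prove the upper bound of Theorem 3. Since $s\ge\Lambda^2$, we have $g\ge\Lambda$. Add $gm-n$ fictitious users with zero models. User 1 announces a uniformly random partition into $g$ groups of size $m$, at a cost independent of $L$. Put
$$\eta=\Big(\frac{\delta}{3\log Q}\Big)^2,\qquad\theta=\ell\sqrt{m\ln(2g/\eta)}.$$
Fix the models and one coordinate. By Hoeffding's inequality for sampling without replacement [23], a group sum deviates from its mean by at least $\theta$ with probability at most $2e^{-2\theta^2/(m\ell^2)}\le\eta/g$. With probability at least $1-\eta$, we therefore have $|\sigma_\gamma-\sigma_1|<2\theta$ for all $\gamma$.

Let $q'$ be the least power of two that is at least $4\theta$. If $q'\ge q$, use the exact scheme. Otherwise, use modulus $q$ for the first group and $q'$ for all others. The circuit lifts each of the other residues to the interval $[\sigma_1-q'/2,\sigma_1+q'/2)$, adds the results, and clips the total to $\{0,\dots,Q-1\}$. Its size remains $O(gn\log q)$. The models of the first group contribute at most $(m/n)\log q=O(\Lambda/g)=O(1)$ to $B$. In both cases,
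$$B\le\log q'+O(1)\le\log\ell+\tfrac12\log\frac ns+O\Big(\log\log\frac{n\ell}\delta\Big).$$

Each coordinate of the output $\hat{\mathbf S}$ is wrong with probability at most $\eta$. By Fano's inequality, both $H(\mathbf S\mid\hat{\mathbf S})$ and $H(\hat{\mathbf S}\mid\mathbf S)$ are at most $(2\sqrt\eta+\eta\log Q)L\le\delta L$. The first bound gives correctness. The view of a coalition can be sampled from $\mathbf W_{\mathcal T}$, $\hat{\mathbf S}$ and the partition, and the partition is independent of the models. The leakage in (1) is therefore at most $H(\hat{\mathbf S}\mid\mathbf S)\le\delta L$.

## V. Proof of the Converse

As in [8], [9], we bound the traffic inside a set $\mathcal H$ of $h$ users and then average over $\mathcal H$. A given link lies inside a uniformly random $\mathcal H$ with probability $\frac{h(h-1)}{n(n-1)}$. For a fixed distribution of the models, this gives
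$$\mathbb E\,H(\mathbf M_{\mathcal H})\le(h-1)BL.\tag{3}$$

The idea is that each user of $\mathcal H$ acts as the only hidden connection between two large sets of users. It must then carry information about the sum of an entire set, however small its own model is. We first show that these obligations of different users add up.

### A. A Balance Inequality

Let $\partial\mathcal C$ be the messages with exactly one end in $\mathcal C\subseteq[n]$. The following fact is standard.

**Lemma 4.** *Suppose that $\mathbf W_{\mathcal C}$ is independent of the other models. At any time, the models and randomness inside $\mathcal C$ are independent of those outside, given the part of $\partial\mathcal C$ sent so far. Moreover, $H(\mathbf S_{\mathcal C}\mid\partial\mathcal C)\le\delta L$.*

*Proof.* The event that this part takes a given value is the intersection of an event about the inside data and an event about the outside data. Conditioning on it preserves independence. Consequently, $H(\mathbf S_{\mathcal C}\mid\partial\mathcal C)$ is unchanged if we also condition on the outside data. These data and $\partial\mathcal C$ determine both $\mathcal X$ and $\mathbf S-\mathbf S_{\mathcal C}$, so correctness gives the bound. ∎

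Partition the users into sets $\mathcal A$, $\mathcal B$ and $\mathcal K$, and let $\mathcal K\subseteq\mathcal H\subseteq\mathcal K\cup\mathcal B$. Define the following collections of messages.

- $U$ consists of the messages in $\mathbf M_{\mathcal H}$ that are not in $\mathbf M_{\mathcal B}$.
- $P$ consists of all messages outside $\mathbf M_{\mathcal H}$, $\mathbf M_{\mathcal A}$ and $\mathbf M_{\mathcal B}$, including those of the server.
- For $i\in\mathcal K$, $V_i$ consists of the messages between $i$ and $\mathcal A$, and $F_i$ consists of the rest of $P$.

**Lemma 5.** *Suppose that $\mathbf W_{\mathcal A}$, $\mathbf W_{\mathcal B}$ and the $\mathbf W_i$, $i\in\mathcal K$, are mutually independent. Then*
$$I(U;P)\ge\sum_{i\in\mathcal K}I(U;V_i\mid F_i),\tag{4}$$
*and*
$$H(\mathbf M_{\mathcal H})\ge H(\mathbf W_{\mathcal K}\mid P)-|\mathcal K|\delta L+\sum_{i\in\mathcal K}\Big(H(\mathbf S_{\mathcal A}\mid F_i)-H(\mathbf W_i)-2\delta L\Big)^+.\tag{5}$$

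*Proof.* Regard $\mathcal A$, $\mathcal B$, the server and each user of $\mathcal K$ as single parties. The messages between these parties are exactly $U$ and $P$. By Lemma 4, which applies equally to the server, the next message of a party depends on the history of $(U,P)$ only through that party's own links.

Let $U,P,V_i,F_i$ temporarily denote the parts sent so far, and let $Y$ be the next message. The quantity $I(U;P)$ increases by $I(Y;P\mid U)$ if $Y$ joins $U$, and by $I(U;Y\mid P)$ if $Y$ joins $P$. Charge this nonnegative increase to the sender. The charges sum to the final value of $I(U;P)$.

Fix $i\in\mathcal K$ and follow $\Delta=I(U;V_i\mid F_i)$, which starts at zero. There are three cases.

*The sender is neither $i$ nor $\mathcal A$.* Its links belong to $(U,F_i)$, so $I(Y;V_i\mid U,F_i)=0$. The message joins $U$ or $F_i$. In either case, the new value is at most $I(U,Y;V_i\mid F_i)=\Delta$.

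*The sender is $\mathcal A$.* Its links belong to $P$, so $I(U;Y\mid P)=0$. The message joins $V_i$ or $F_i$. In either case, the new value is at most $I(U;V_i,Y\mid F_i)=\Delta$.

*The sender is $i$.* If $Y$ joins $U$, then $\Delta$ increases by $I(Y;V_i\mid U,F_i)\le I(Y;P\mid U)$. If $Y$ joins $P$, the new value is at most $I(U;V_i,Y\mid F_i)=\Delta+I(U;Y\mid P)$.

Thus the final value of $\Delta$ is at most the total charge of user $i$. Summing over $i$ proves (4).

For (5), start from $H(\mathbf M_{\mathcal H})\ge H(U\mid P)+I(U;P)$. The pair $(U,P)$ contains $\partial\{i\}$ for every $i\in\mathcal K$, so Lemma 4 gives
$$H(U\mid P)\ge I(U;\mathbf W_{\mathcal K}\mid P)\ge H(\mathbf W_{\mathcal K}\mid P)-|\mathcal K|\delta L.$$
Next,
$$I(U;V_i\mid F_i)\ge H(\mathbf S_{\mathcal A}\mid F_i)-H(\mathbf S_{\mathcal A}\mid V_i,F_i)-H(\mathbf S_{\mathcal A}\mid U,F_i).$$
Since $(V_i,F_i)$ contains $\partial\mathcal A$, the second entropy is at most $\delta L$. Since $(U,F_i)$ contains $\partial(\mathcal A\cup\{i\})$, the third is at most $\delta L+H(\mathbf W_i)$. Now (5) follows from (4) and the nonnegativity of mutual information. ∎

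### B. The Lower Bound of Theorem 1

Here $\delta=0$ and $T\ge h-1\ge1$. Say that $\mathcal C$ is *hidden* from a collection $F$ of messages if the law of $F$ given all models depends on $\mathbf W_{\mathcal C}$ only through $\mathbf S_{\mathcal C}$. By (1), this holds whenever $|\mathcal C|\ge h$ and $F\subseteq\overline{\mathbf M}_{\mathcal C}$.

**Lemma 6.** *The union of two intersecting sets hidden from $F$ is hidden from $F$.*

*Proof.* Two assignments of models to the union with the same sum are connected by moves that transfer one unit, in one coordinate, from a user $u$ to a user $v$. A move within one of the two sets preserves the law of $F$. For any other move, take a user $j$ in the intersection. If its entry is below $\ell-1$, transfer a unit from $u$ to $j$ and then from $j$ to $v$. Otherwise, make these transfers in the opposite order. All intermediate models are valid. ∎

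We use one of two configurations, each with $|\mathcal H|=h$.

(a) If $T\ge2n/3$, take $|\mathcal K|=h-1$. Divide the other $T+1$ users into $\mathcal A$ and $\mathcal B$, each of size at least $T/2\ge h$. Let $\mathcal H$ consist of $\mathcal K$ and one user of $\mathcal B$.

(b) If $T<2n/3$, take $\mathcal H=\mathcal K\cup\mathcal B$ with $|\mathcal B|=\lceil(h-1)/\log Q\rceil\le h-1$. Then $|\mathcal A|=T\ge h-1$.

In both configurations, $\mathcal H$ and $\mathcal A\cup\{i\}$ are hidden from $F_i$ for each $i\in\mathcal K$. In (a), so is $\mathcal B$. By Lemma 6, $[n]$ is hidden from $F_i$. Hence
$$H(\mathbf S_{\mathcal A}\mid F_i)\ge H(\mathbf S_{\mathcal A}\mid F_i,\mathbf S)=H(\mathbf S_{\mathcal A}\mid\mathbf S).$$

Put $r=\min\{|\mathcal A|,|\mathcal B|\}$ and $Q_r=r(\ell-1)+1\ge rQ/n$. Give the users of $\mathcal K$ zero models. Let $\mathbf S_{\mathcal A}$ and $\mathbf S_{\mathcal B}$ be independent and uniform on $\{0,\dots,Q_r-1\}^L$, each split among its users by a fixed rule. Then
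$$H(\mathbf S_{\mathcal A}\mid\mathbf S)=2L\log Q_r-H(\mathbf S)\ge(\log Q_r-1)L,$$
and (5) gives
$$H(\mathbf M_{\mathcal H})\ge|\mathcal K|(\log Q_r-1)L.\tag{6}$$

We average (6) over all relabelings of the users. The distribution of the models changes with the relabeling, so (3) needs justification. For a single message between users $u$ and $v$, both $[n]\setminus\{u\}$ and $[n]\setminus\{v\}$ are hidden, because $T\ge1$. These sets intersect because $n\ge3$. By Lemma 6, the law of the message depends only on the law of $\mathbf S$, which relabeling preserves. Thus each message has the same entropy under all relabelings, and (3) applies. We obtain
$$B\ge\frac{|\mathcal K|}{h-1}(\log Q_r-1).$$

In (a), $r\ge n/3$, so $B\ge\log Q-\log6\ge\log Q-3$.

In (b), $|\mathcal K|=h-r$ and $(r-1)/(h-1)\le1/\log Q$, so $B\ge\log Q_r-2$. Since $h-1\ge h/2>n/6$, we have $r\ge n/(6\log Q)$. Therefore $B\ge\log Q-\log\log Q-5$. ∎

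### C. The Lower Bound of Theorems 2 and 3

For $s\ge2$, the set $\mathcal A\cup\{i\}$ is too small to be hidden. We show that it is almost hidden on average, since the $s-1$ users that it lacks communicate little. The next lemma converts this into an entropy bound, by a random-walk argument in the spirit of [24].

**Lemma 7.** *Let $\mathbf x$ be uniform on $\{0,\dots,\ell'-1\}^L$, where $\ell'$ is even. Let $\mathbf a\in\mathbb Z^L$ and $F$ be finite-valued random variables, and put $\varepsilon=I(\mathbf x;F,\mathbf a)+I(\mathbf x;F,\mathbf a+\mathbf x)$. For every integer $k\ge1$,*
$$H(\mathbf a\mid F)\ge H(\mathbf x)+\big(\tfrac12\log k-1\big)L-k\varepsilon.$$

*Proof.* Draw $(F,\mathbf a_0)$ with the law of $(F,\mathbf a)$. For $t=1,\dots,k$, use fresh randomness to draw

- $\mathbf x_t$ from the law of $\mathbf x$ given $F$ and $\mathbf a=\mathbf a_{t-1}$;
- $\mathbf x'_t$ from the law of $\mathbf x$ given $F$ and $\mathbf a+\mathbf x=\mathbf a_{t-1}+\mathbf x_t$.

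Put $\mathbf a_t=\mathbf a_{t-1}+\mathbf x_t-\mathbf x'_t$. By induction, $(F,\mathbf a_t)$ has the law of $(F,\mathbf a)$. Let $\Xi$ be the list of the $2k$ draws. The chain rule gives
$$2kL\log\ell'-k\varepsilon=H(\Xi\mid F,\mathbf a_0)\le H(\mathbf a\mid F)+H(\Xi\mid\mathbf a_k-\mathbf a_0).\tag{7}$$

We bound the last term by counting lists with a given signed sum. In one coordinate, consider $2k$ independent uniform entries. Write each as $u+b\ell'/2$, with $0\le u<\ell'/2$ and $b\in\{0,1\}$. Fix all the $u$'s except the first. The signed sum then determines both the first $u$ and the signed sum of the bits. Hence it takes any given value with probability at most
$$\frac2{\ell'}\binom{2k}k4^{-k}\le\frac{2}{\ell'\sqrt k}.$$
It follows that $H(\Xi\mid\mathbf a_k-\mathbf a_0)\le2kL\log\ell'-L\log(\ell'\sqrt k/2)$. Substituting this into (7) proves the lemma. ∎

Let $\delta\le1$, and let all entries of all models be independent and uniform on $\{0,\dots,\ell'-1\}$, where $\ell'=2\lfloor\ell/2\rfloor$. Choose $\mathcal H$ uniformly among the sets of size $h$. Take $\mathcal K=\mathcal H$, $\mathcal B=\emptyset$ and $\mathcal A=[n]\setminus\mathcal H$. By (1),
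$$I(\mathbf W_{\mathcal H};\overline{\mathbf M}_{\mathcal H},\mathbf W_{\mathcal A})\le H(\mathbf S_{\mathcal H})+\delta L\le(\log(h\ell)+1)L.\tag{8}$$
The first two terms of (5) therefore satisfy
$$H(\mathbf W_{\mathcal H}\mid P)-h\delta L\ge\big(h\log\ell'-\log(h\ell)-h-1\big)L\ge(h-1)(\log\ell-O(1))L.\tag{9}$$
With (3), this gives $B\ge\log\ell-O(1)$, which proves the claim if $n<s\Lambda$. The claim is also immediate if $B>\Lambda$. Assume from now on that $n\ge s\Lambda$ and $B\le\Lambda$. Then
$$T\ge n/4,\qquad R_{\rm user}\le2n\Lambda,\qquad\log(n\ell)+1=\Lambda+\log s\le s\Lambda.$$

Choose $i$ uniformly in $\mathcal H$. We will apply Lemma 7 to $(\mathbf x,\mathbf a,F)=(\mathbf W_i,\mathbf S_{\mathcal A},F_i)$, so we bound the two parts of $\varepsilon$. For independent models and any random variable $Y$, we have $\sum_{j\in\mathcal C}I(\mathbf W_j;Y)\le I(\mathbf W_{\mathcal C};Y)$. Since $F_i\subseteq\overline{\mathbf M}_{\mathcal H}$, (8) yields
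$$\mathbb E\,I(\mathbf W_i;F_i,\mathbf S_{\mathcal A})\le\frac{s\Lambda L}{h}\le\frac{2s\Lambda L}n.\tag{10}$$

For the second part, put $\mathcal C=\mathcal A\cup\{i\}$. This is a uniform set of size $T+1$, the user $i$ is uniform in it, and $F_i\subseteq\overline{\mathbf M}_{\mathcal C}$. Choose a uniform set $\mathcal J$ of $s-1$ users outside $\mathcal C$. Then $\mathcal C'=\mathcal C\cup\mathcal J$ has size $h$. Let $Y_{\mathcal J}$ be the user-to-user messages with an end in $\mathcal J$. Every message of $\overline{\mathbf M}_{\mathcal C}$ belongs to $\overline{\mathbf M}_{\mathcal C'}$ or to $Y_{\mathcal J}$. Hence
$$\sum_{j\in\mathcal C}I(\mathbf W_j;\overline{\mathbf M}_{\mathcal C},\mathbf S_{\mathcal C})\le I(\mathbf W_{\mathcal C'};\overline{\mathbf M}_{\mathcal C'})+H(\mathbf S_{\mathcal C})+H(Y_{\mathcal J}).$$
The first term is at most $s\Lambda L$, by (8) applied to $\mathcal C'$. The second is at most $L\log(n\ell)\le s\Lambda L$. A given link meets $\mathcal J$ with probability at most $2s/n$, so the third has mean at most $(2s/n)R_{\rm user}L\le4s\Lambda L$. Dividing by $T+1\ge n/4$ gives
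$$\mathbb E\,I(\mathbf W_i;F_i,\mathbf S_{\mathcal A}+\mathbf W_i)\le\frac{24s\Lambda L}n.\tag{11}$$

Take $k=\lfloor n/(s\Lambda)\rfloor\ge n/(2s\Lambda)$. Lemma 7, (10) and (11) give
$$\mathbb E\big[H(\mathbf S_{\mathcal A}\mid F_i)-H(\mathbf W_i)-2\delta L\big]\ge\big(\tfrac12\log k-29\big)L.$$
The last sum in (5) thus has mean at least $h(\frac12\log k-29)^+L$. Combining this with (3) and (9), we conclude that
$$B\ge\log\ell+\tfrac12\log\frac n{s\Lambda}-O(1).$$
This is the lower bound of Theorem 2, and it implies that of Theorem 3. ∎

### D. Proof of Corollary 1

Put $E=\log(n\ell/\max\{s,1\})\ge1$. Theorems 1 and 2 give $\frac12E-O(\log(2E))\le B^*\le O(E)$. It remains to bound $B^*$ away from zero. For $\delta=0$ and independent uniform binary models, (1) and (5) with $\mathcal K=\mathcal H$ give
$$H(\mathbf M_{\mathcal H})\ge hL-H(\mathbf S_{\mathcal H})\ge(h-\log(h+1))L\ge0.4(h-1)L.$$
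By (3), $B^*\ge0.4$. Hence $B^*=\Theta(E)$. ∎

## VI. Conclusion

We determined the bit cost of secure aggregation of quantized models within a constant factor for all parameters. The leading constant is also determined when $T\ge(n-1)/2$, and, with negligible error and leakage, when the honest majority has at least a polylogarithmic margin. The cost of finite-field summation has no transition at $T=n/2$. For integer models, the cost per user rises near that point from $\Theta(\log\ell)$ to $\Theta(\log(n\ell))$.

For perfect security and $2\le s\ll n$, we have only placed the coefficient of $\log(n/s)$ between $\frac12$ and $1$. CarryAgg also needs long models, has large additive constants, and treats dropouts as silent from the start. Removing these limitations is left open.
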